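# Stable Invariants of Neural Computation Graphs Across Zero Weights and Rank Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

A descriptor of a trained network should ignore parameter symmetries and respond boundedly to changes in the weights. We determine all such descriptors for feed-forward networks with positive rescaling and general linear symmetries. They are exactly the Lipschitz functions of one explicit path representation, on all supports, sign patterns, and ranks at once. At depth $L$, the representation inflates Lipschitz constants by at most $\sqrt{6L}$, independently of width, and this order is optimal. It can be compressed in polynomial time, to $O(N\log L)$ coordinates for ReLU networks and attention with $N$ parameters. We then classify the rescaling symmetries, in arbitrary architectures, for which a finite representation with this property exists. Squared ReLU networks and recurrent ReLU layers have none, so the Lipschitz analogue of Hilbert's finiteness theorem fails. Finally, we show that a stable predictor which approximately passes an equivalence-shift test is close to a stable, exactly invariant one.

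## 1 Introduction

Rescaling a ReLU unit, or changing the basis of a latent space, alters a network's weighted graph and leaves its predictions intact. Anonymous (2026) show that graph analyses can be badly misled by these equivalence shifts, and they construct invariants that separate symmetry orbits. Those invariants jump when a weight reaches zero or a factor loses rank. Path products are continuous, but there can be exponentially many. That paper closes by asking for compact invariants that stay stable through both kinds of degeneration.

Separation and continuity do not settle this request. The map $x\mapsto x^3$ is smooth and injective, yet recovering $x$ from it takes a predictor with unbounded slope. A representation should be Lipschitz in the weights, and every Lipschitz invariant target should still be Lipschitz in the representation. We call such a representation *universal*.

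For permutations and rotations, finding one means embedding a known orbit metric. Rescalings and changes of basis do not preserve distance. Each point of an orbit constrains a Lipschitz invariant differently, so the geometry to be embedded must first be identified.

*Is there one compact representation through which every stable invariant analysis of a network factors stably?*

**Contributions.**

1. For every feed-forward graph of ReLU units and linear latent spaces, we give a universal representation with distortion $O(\sqrt L)$, and a matching lower bound (Theorem 4.1).
2. We compress it in polynomial time (Theorem 4.2). For ReLU networks we also give a universal reweighting of the original graph (Proposition 4.3).
3. For arbitrary rescaling symmetries, we give a necessary and sufficient condition for a finite-dimensional universal representation to exist (Theorem 5.1). Squared ReLU and recurrence violate it.
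4. We prove a converse to the orbit-diameter error bound of Anonymous (2026) (Proposition 6.1).

## 2 Related work

**Invariants of network parameters.** Path products generate the polynomial invariants of rescaling and of latent basis changes (Le Bruyn & Procesi, 1990; Armenta et al., 2022; Anonymous, 2026). They underlie path norms and path lifting (Neyshabur et al., 2015; Stock & Gribonval, 2023). The closest quantitative result we know is that of Gonon et al. (2025): one descriptor, the output of a ReLU network, is Lipschitz in the $\ell_1$ path metric between parameters with the same signs. We treat every Lipschitz invariant, allow signs and ranks to change, and use the Euclidean path norm.

**Regularity in invariant theory.** Hilbert's theorem gives finitely many generators for the polynomial invariants of a reductive group. Schwarz (1975) and Luna (1976) prove smooth analogues. Dym & Gortler (2025) construct small separating families. Bilipschitz invariant theory treats groups of isometries (Eriksson-Bique, 2018; Cahill et al., 2024; 2026). We know of no earlier Lipschitz generation theorem, or counterexample, for the noncompact actions studied here.

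**Techniques.** We use the decomposition of Kalman (1963), and the mixed canonical forms and nested projections of tensor trains (Oseledets, 2011; Lubich et al., 2015). Kerner et al. (2018) construct short paths within determinantal varieties. We need short paths that also lift to short changes of the weights. Our compression step adapts tensor restricted isometries and recursive sketches (Rauhut et al., 2017; Ahle et al., 2020; Cazeaux et al., 2026). The edge weights of Proposition 4.3 are signed Euclidean versions of path marginals (Barron & Klusowski, 2018) and SynFlow scores (Tanaka et al., 2020).

## 3 Computation graphs and stable invariants

### 3.1 Architectures and path operators

An architecture is a finite directed acyclic multigraph. Its sources are inputs, including a constant source for biases, and its sinks are outputs. Each vertex has a Euclidean space $H_v$, and each edge has a matrix $W_e:H_{s(e)}\to H_{t(e)}$. A hidden vertex is either *linear*, with gauge group $\mathrm{GL}(H_v)$, or a *ReLU unit*, with $H_v=\mathbb R$ and gauge group $\mathbb R_{>0}$. The action is $W_e\mapsto g_{t(e)}W_eg_{s(e)}^{-1}$, with $g_v=I$ at inputs and outputs. Other operations, such as GELU, softmax, and normalization, are cut: what enters them is an output, and what leaves them is an input.

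Fix integer levels $\ell(v)$ that increase strictly along edges, with inputs at level $0$ and outputs at level $L$. *Layer* $k$ consists of the edges entering level $k$. Unmarked norms are Euclidean or Frobenius.

Let $W_\gamma$ be the product along a path $\gamma$. The *path vector* $\Phi(\theta)$ lists $W_\gamma$ over all input–output paths. Let $B_v$ be the block row of products from the inputs to $v$, and $A_v$ the block column of products from $v$ to the outputs. Set $B_v=I$ at inputs and $A_v=I$ at outputs. Then $M_v:=A_vB_v$ is the part of $\Phi$ that passes through $v$. We work on

$$\mathcal K:=\{\theta:\ \|\Phi(\theta)\|\le1,\quad \|W_e\|_{\rm op},\|A_v\|_{\rm op},\|B_v\|_{\rm op}\le1\ \text{ for all }e,v\}.$$

This is a compact neighborhood of zero. Every bounded set is carried into it by a dilation $W_e\mapsto\varepsilon^{\ell(t(e))-\ell(s(e))}W_e$, which commutes with the action.

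### 3.2 Stability and universality

A continuous map $f$ from $\mathcal K$ to a Hilbert space is *$\lambda$-stable* if

$$\|f(\theta)-f(\theta')\|\le\lambda\|\theta-\theta'\|\quad\text{whenever }\theta,\theta'\in\mathcal K\text{ differ in one layer only.}$$

Every locally Lipschitz descriptor is stable, including the test loss and the change in loss caused by an ablation. The *orbit diameter* is

$$\eta(f):=\sup\{\|f(g\theta)-f(\theta)\|:\theta,g\theta\in\mathcal K\},$$

and $f$ is invariant if $\eta(f)=0$. A stable invariant $R$ is *universal with constant $C$* if every $\lambda$-stable invariant equals $h\circ R$ for some $C\lambda$-Lipschitz $h$. Its *distortion* is $C$ times its own stability constant.

Choosing a canonical network, as in Equi-normalization (Stock et al., 2019), cannot meet this standard. Dym et al. (2024) give related obstructions for compact groups.

**Proposition 3.1 (No stable canonical representative).** *For one hidden unit with two inputs and two outputs, no stable invariant map into parameter space preserves $\Phi$.*

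*Proof.* Take a unit column $a$ and a unit row $b$, and let $(a_x,b_x)$ be the image of $(a,xb)$ for $0\le x\le1$. By invariance and continuity, $(a_0,b_0)$ is the image of $(0,0)$. For $x>0$, the identity $a_xb_x=xab$ makes $a_x$ parallel to $a$ and $b_x$ parallel to $b$. Since $a,b$ are arbitrary, $a_0=0$ and $b_0=0$. Stability now gives $x\le\lambda^2x^2$, which fails for small $x$. ∎

## 4 Universal invariants for feed-forward networks

### 4.1 The oriented path vector

Path products confuse $a\,\mathrm{ReLU}(bx)$ with $-a\,\mathrm{ReLU}(-bx)$. We repair this by recording magnitudes next to signed weights.

A *segment* is a path whose interior vertices are linear. For $u$ an input or ReLU unit, and $v$ a ReLU unit or output, let the vector $z_{uv}$ list the entries of all segment products from $u$ to $v$. The *route* of an input–output path is its sequence $r=(u_0,\dots,u_j)$ of inputs, ReLU units, and outputs. The part of $\Phi$ with this route is $z_{u_0u_1}\otimes\cdots\otimes z_{u_{j-1}u_j}$. Define $\Psi=(\Psi_r)_r$ by

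$$\Psi_r:=\widehat z_{u_0u_1}\otimes\cdots\otimes\widehat z_{u_{j-2}u_{j-1}}\otimes z_{u_{j-1}u_j},\qquad \widehat z:=\frac{(z,\|z\|)}{\sqrt2}.\tag{1}$$

Basis changes cancel within segments, and positive scales cancel between them, so $\Psi$ is invariant.

**Theorem 4.1 (Lipschitz generation).** *For every architecture of depth $L$:*

(a) ***Stability.*** *$\Psi$ is $1$-stable.*

(b) ***Universality.*** *Every $\lambda$-stable $f$ satisfies, for all $\theta,\theta'\in\mathcal K$,*

$$\|f(\theta)-f(\theta')\|\le\lambda\sqrt{6L}\,\|\Psi(\theta)-\Psi(\theta')\|+9(L+1)\,\eta(f).\tag{2}$$

*In particular, $\Psi$ is universal with constant $\sqrt{6L}$. Without ReLU units, $\Psi=\Phi$ and the constant is $\sqrt L$.*

(c) ***Optimality.*** *For every $L$, some architecture of depth $L$ has no universal representation with distortion below $\sqrt L/5$, in any dimension.*

*Proof sketch.* We move from $\theta$ to $\theta'$ one layer at a time. Before each edit we change gauge so that everything upstream and downstream is a partial isometry. The edit then costs exactly its effect on $\Phi$. These effects are differences of nested orthogonal projections, so their squares add. ReLU units whose orientations conflict are deleted first, and the magnitudes in (1) pay for their deletion. The lower bound embeds a Hamming cube. Appendices A.1–A.4 give the full proof.

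If $\Psi(\theta)=\Psi(\theta')$, all edits in the proof are zero. Thus $\Psi$ separates every pair that any continuous invariant separates.

### 4.2 Compact representations

Let $N$ count the parameters. Let $\widehat N$ be $N$ plus the number of pairs $(u,v)$ joined by a segment, with $u$ an input or ReLU unit and $v$ a ReLU unit. Always $\widehat N\le N+N^2$. If no linear vertex feeds directly into a ReLU unit, then $\widehat N\le2N$.

**Theorem 4.2 (Compact universal representation).** *There is a random linear map $S$ into $\mathbb R^m$, with $m=O(\widehat N\log 2L)$, such that with probability at least $0.99$,*

$$\tfrac12\|\Psi(\theta)-\Psi(\theta')\|\le\|S\Psi(\theta)-S\Psi(\theta')\|\le\|\Psi(\theta)-\Psi(\theta')\|$$

*simultaneously for all $\theta,\theta'$. Hence $S\Psi$ is universal with distortion at most $2\sqrt{6L}$. It is computable in $\mathrm{poly}(N,L)$ arithmetic operations and square roots.*

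*Proof sketch.* The vector $\Psi$ is the path vector of an enlarged network. A forward pass that multiplies by an independent Gaussian matrix on each edge nearly preserves its norm. A covering argument makes this uniform (Appendix A.5).

For ReLU networks, a cheaper representation keeps the original graph, at the price of a larger power of depth.

**Proposition 4.3 (A universal weighted graph).** *Suppose all vertices are scalar and all hidden vertices are ReLU units. The edge weights*

$$F_e(\theta):=\|A_{t(e)}\|\,W_e\,\|B_{s(e)}\|$$

*are computable by one forward and one backward pass. The map $F$ is $\sqrt L$-stable and universal with constant $5L$.*

The proof is in Appendix A.6.

### 4.3 Permutations and attention

Let a compact group $P$ act by automorphisms of the typed, leveled graph and by orthogonal maps on input and output spaces. It preserves $\mathcal K$ and acts orthogonally on $\Psi$. Applying (2) to $\theta$ and $p\theta'$ gives the following.

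**Corollary 4.4 (Reduction to isometric symmetries).** *If a $\lambda$-stable invariant $f$ is also $P$-invariant, then*

$$\|f(\theta)-f(\theta')\|\le\lambda\sqrt{6L}\,\min_{p\in P}\|\Psi(\theta)-p\Psi(\theta')\|.$$

Every quotient of Euclidean space by a finite orthogonal group embeds bi-Lipschitzly in a Euclidean space (Eriksson-Bique, 2018). Finite universal representations therefore exist with permutations included, although their constants now depend on the architecture.

In standard attention, each head contributes two linear vertices and $L=2$. Every $\lambda$-stable descriptor invariant under within-head gauges and head permutation is then $\sqrt2\lambda$-Lipschitz in the matching distance between the lists $\big(W_h^Q(W_h^K)^{\mathsf T},\,W_h^VW_h^O\big)_h$. No rank or singular-value assumption is needed.

## 5 General rescaling symmetries

Recurrence, gating, and homogeneous activations give other rescaling groups. Each is described by a subspace $\Lambda\subseteq\mathbb R^N$, the exponents of its invariant monomials. The group acts by $w_i\mapsto e^{y_i}w_i$ for $y\in\Lambda^\perp$. We assume that $\Lambda$ contains a strictly positive vector. For a ReLU network, this says that every edge lies on an input–output path.

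In this section, a stable invariant is a Lipschitz map on $[-1,1]^N$ that agrees on any two points of the cube in one orbit. It is universal if every real stable invariant is a Lipschitz function of it.

Let $\mathcal C$ contain one generator of each extreme ray of $\Lambda\cap\mathbb R_{\ge0}^N$, scaled so that its smallest positive entry is $1$. Define

$$p_c(w):=\prod_i|w_i|^{c_i}\quad(c\in\mathcal C),\qquad m_i(w):=\max_{c:\,c_i>0}p_c(w)^{1/c_i}.$$

The *minimal monomials* $p_c$ generalize path products. The number $m_i(w)$ measures how small rescaling can make $|w_i|$ without leaving the cube.

**Theorem 5.1 (Classification of finite generation).** *The following are equivalent.*

(a) *Some finite-dimensional stable invariant is universal.*

(b) *The family $\operatorname{sgn}(w_i)\,p_c(w)$, over $c\in\mathcal C$ and $c_i>0$, is universal.*

(c) *For every $w\in(0,1)^N$ and $\tau>0$,*

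$$\operatorname{span}\{c\in\mathcal C:p_c(w)\ge\tau\}=\{\xi\in\Lambda:\xi_i=0\text{ whenever }m_i(w)<\tau\}.\tag{3}$$

*Proof sketch.* The logarithmic gradient of a stable invariant lies in $\Lambda$, and its $i$th entry is $O(m_i)$. Condition (3) writes it as a bounded combination of gradients of minimal monomials. Conversely, suppose that shrinking the cheapest weight makes an independent direction cheaper. This creates arbitrarily many orbits at comparable mutual distances, which no finite-dimensional space can hold. Excluding this, and inducting by deleting the cheapest weight, gives (3). Appendix B has the full proof.

When minimal monomials are not universal, then, no other finite family of descriptors is, whether designed or learned.

**Corollary 5.2 (Activations and recurrence).**

(a) *Consider a fully connected network with at least two inputs, two outputs, and one hidden layer, and activation $\mathrm{ReLU}^\kappa$ with $\kappa>0$. Its rescaling group has a finite-dimensional universal representation if and only if $\kappa=1$.*

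(b) *A fully connected recurrent ReLU layer with at least two units, an input, and an output has none.*

## 6 Reliability consequences

Anonymous (2026, Proposition 6.1) show that a predictor with orbit diameter $\eta$ has worst-case error at least $\eta/2$ against any invariant target. The additive term in (2) gives a converse that retains stability.

**Proposition 6.1 (Stable repair).** *For every real $\lambda$-stable $f$ on $\mathcal K$, there is a $\lambda\sqrt{6L}$-Lipschitz $h$ with*

$$\sup_{\mathcal K}|f-h\circ\Psi|\le\tfrac92(L+1)\,\eta(f).$$

*Proof.* Put $E=9(L+1)\eta(f)$ and $h_0(z)=\inf_{\theta\in\mathcal K}\{f(\theta)+\lambda\sqrt{6L}\|z-\Psi(\theta)\|\}$. By (2), $f-E\le h_0\circ\Psi\le f$. Take $h=h_0+E/2$. ∎

A bound on the orbit diameter over $\mathcal K$ thus certifies closeness to a stable, exactly invariant predictor.

## 7 Conclusion

For feed-forward networks with ReLU and linear gauges, one compact representation captures every stable invariant, through zero weights and rank changes, with optimal dependence on depth. For general rescaling groups, condition (3) decides whether any finite representation does. The sketch of Theorem 4.2 is polynomial-time but not tuned for practice. The classification for nonabelian gauges with recurrence, as in linear state-space models, remains open.

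## References

- T. Ahle et al. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
- Anonymous. Invariant graph properties for neural computation graphs. Submitted to ICLR 2027, 2026.
- M. Armenta, T. Brüstle, S. Hassoun, M. Reineke. Double framed moduli spaces of quiver representations. *Linear Algebra Appl.*, 2022.
- A. Barron, J. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.
- J. Cahill, J. Iverson, D. Mixon. Towards a bilipschitz invariant theory. *Appl. Comput. Harmon. Anal.*, 2024.
- J. Cahill, J. Iverson, D. Mixon, N. Willey. Approximation theorems in bilipschitz invariant theory. arXiv:2603.23643, 2026.
- P. Cazeaux, M.-S. Dupuy, R. Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.
- N. Dym, S. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.*, 2025.
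- N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.*, 1969.
- S. Eriksson-Bique. Quantitative bi-Lipschitz embeddings of bounded-curvature manifolds and orbifolds. *Geom. Topol.*, 2018.
- A. Gonon, N. Brisebarre, E. Riccietti, R. Gribonval. A rescaling-invariant Lipschitz bound based on path-metrics for modern ReLU network parameterizations. *ICML*, 2025.
- R. Kalman. Mathematical description of linear dynamical systems. *SIAM J. Control*, 1963.
- D. Kerner, H. Pedersen, M. Ruas. Lipschitz normal embeddings in the space of matrices. *Math. Z.*, 2018.
- L. Le Bruyn, C. Procesi. Semisimple representations of quivers. *Trans. AMS*, 1990.
- C. Lubich, I. Oseledets, B. Vandereycken. Time integration of tensor trains. *SIAM J. Numer. Anal.*, 2015.
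- D. Luna. Fonctions différentiables invariantes sous l'opération d'un groupe réductif. *Ann. Inst. Fourier*, 1976.
- B. Neyshabur, R. Salakhutdinov, N. Srebro. Path-SGD: Path-normalized optimization in deep neural networks. *NeurIPS*, 2015.
- I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 2011.
- H. Rauhut, R. Schneider, Ž. Stojanac. Low rank tensor recovery via iterative hard thresholding. *Linear Algebra Appl.*, 2017.
- G. Schwarz. Smooth functions invariant under the action of a compact Lie group. *Topology*, 1975.
- P. Stock, B. Graham, R. Gribonval, H. Jégou. Equi-normalization of neural networks. *ICLR*, 2019.
- P. Stock, R. Gribonval. An embedding of ReLU networks and an analysis of their identifiability. *Constr. Approx.*, 2023.
- H. Tanaka, D. Kunin, D. Yamins, S. Ganguli. Pruning neural networks without any data by iteratively conserving synaptic flow. *NeurIPS*, 2020.

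## A Proofs for Section 4

Primes denote quantities of $\theta'$, and $\Delta$ denotes a difference.

### A.1 Stability and equivalent networks

*Proof of Theorem 4.1(a).* Editing one layer changes at most one factor on each route. The map $z\mapsto\widehat z$ preserves norms and is $1$-Lipschitz. Each path meets a layer at most once. Hence, for any two parameters that differ only in layer $k$,

$$\|\Delta\Psi\|^2\le\|\Delta\Phi\|^2=\sum_{e\text{ in layer }k}\|A_{t(e)}\,\Delta W_e\,B_{s(e)}\|^2.\tag{4}$$

On $\mathcal K$ this is at most $\|\Delta\theta\|^2$. ∎

Write $\theta\approx\theta'$ if $\Phi=\Phi'$ and, at every ReLU unit with $M_v\ne0$, the row $B_v$ is a positive multiple of $B'_v$. Given $\Phi=\Phi'$, it is equivalent to require this of the columns $A_v,A'_v$.

**Lemma A.1.** *If $f$ is continuous and $\theta\approx\theta'$ in $\mathcal K$, then $\|f(\theta)-f(\theta')\|\le3\eta(f)$.*

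*Proof.* At each hidden vertex, decompose orthogonally $H_v=D_v\oplus C_v\oplus E_v$, where

$$D_v=\operatorname{im}B_v\cap\ker A_v,\qquad E_v=(\operatorname{im}B_v)^\perp.$$

At inputs and outputs put $C_v=H_v$. Every edge maps $D$ into $D$ and $D\oplus C$ into $D\oplus C$. Let $g_\zeta$ act on the three summands by $\zeta^{\ell(v)}$, $1$, and $\zeta^{\ell(v)-L}$. The $C\to C$ block of each edge is unchanged, and every other nonzero block gains a positive power of $\zeta$.

All $W_e,A_v,B_v$ of $g_\zeta\theta$ are therefore polynomials in $\zeta$. For complex $|\zeta|=1$ the gauge is unitary, so the maximum principle gives $g_\zeta\theta\in\mathcal K$ for $0<\zeta\le1$. The limit $\theta^\circ$ at $\zeta=0$ satisfies $\|f(\theta)-f(\theta^\circ)\|\le\eta(f)$ by continuity. Construct $\theta'^\circ$ likewise.

At a hidden vertex, $B_v^\circ$ has image $C_v$ and $A_v^\circ$ is injective on $C_v$. So $A_v^\circ B_v^\circ=A_v'^\circ B_v'^\circ$ are two rank factorizations of $M_v$, and there is an isomorphism $g_v:C_v\to C'_v$ with $g_vB_v^\circ=B_v'^\circ$. At inputs and outputs this identity holds with $g_v=I$. Its block for an edge $e:u\to v$ reads

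$$g_vW_e^\circ B_u^\circ=W_e'^\circ g_uB_u^\circ.$$

Extend each $g_v$ by an isomorphism $C_v^\perp\to C_v'^\perp$; outgoing edges vanish on these spaces. At a ReLU unit, $g_v$ is positive by hypothesis if $C_v\neq0$, and can be chosen positive otherwise. Then $g\theta^\circ=\theta'^\circ$, which accounts for the third $\eta(f)$. ∎

### A.2 Editing one layer at a time

**Lemma A.2.** *Let $\theta,\theta'\in\mathcal K$ satisfy $\langle B_v,B'_v\rangle\ge0$ at every ReLU unit. Every $\lambda$-stable $f$ satisfies*

$$\|f(\theta)-f(\theta')\|\le\lambda\sqrt L\,\|\Phi-\Phi'\|+3(L+1)\eta(f).$$

*Proof.* Let $U_v$ and $V_v$ be the partial isometries in the polar decompositions of $B'_v$ and $A_v$. Then $P_v=U_v^{\mathsf T}U_v$ projects onto the row space of $B'_v$, and $Q_v=V_vV_v^{\mathsf T}$ onto the column space of $A_v$.

For $e:u\to v$, let $U_v^e$ be the columns of $U_v$ indexed by paths ending in $e$. Let $V_u^e$ be the rows of $V_u$ indexed by paths starting with $e$. The corresponding blocks of $B'_v$ and $A_u$ are $W'_eB'_u$ and $A_vW_e$. Therefore

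$$U_v^eP_u=U_v^e,\qquad Q_vV_u^e=V_u^e.\tag{5}$$

*Intermediate path vectors.* For a vector $T$ in the ambient space of $\Phi$, let $T_e$ be its part through $e$, arranged as a matrix of suffixes by prefixes. Thus $\Phi_e=A_vW_eB_u$. Say that $e$ *crosses* $k$ if $\ell(u)<k\le\ell(v)$. Every input–output path has exactly one such edge.

Let $\Pi_k$ be the orthogonal projection that replaces $T_e$ by $T_eP_u$ for each edge crossing $k$. We have $\Pi_1=I$. The maps $\Pi_k$ and $\Pi_{k+1}$ agree on paths that skip level $k$. On paths through a vertex $v$ of level $k$, they multiply by $\bigoplus_{e:u\to v}P_u$ and by $P_v$, respectively. By (5) their ranges decrease, and all contain $\Phi'$. Put $T^k=\Pi_k\Phi$ for $k\le L$ and $T^{L+1}=\Phi'$. Then $\|T^k\|\le1$, and Pythagoras gives

$$\sum_{k=1}^L\|T^k-T^{k+1}\|^2=\|\Phi-\Phi'\|^2.\tag{6}$$

*Intermediate networks.* For $T\in\{T^k,T^{k+1}\}$, each edge crossing $k$ satisfies $T_e=Q_vT_eP_u$. For $T^k$, and for $T^{L+1}$, this is immediate. For $T^{k+1}$ with $k<L$, its part through a vertex $v$ of level $k$ is $M_vP_v$, and (5) applies. Define the network $\Theta_k(T)$ by giving $e:u\to v$ the weight

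$$\begin{cases}U_v^eU_u^{\mathsf T}&\text{if }\ell(v)<k,\\ V_v^{\mathsf T}T_eU_u^{\mathsf T}&\text{if }e\text{ crosses }k,\\ V_v^{\mathsf T}V_u^e&\text{if }\ell(u)\ge k.\end{cases}$$

By (5) and induction, its prefix operator is $U_v$ below level $k$, and its suffix operator is $V_v$ from level $k$ on. Its path vector is therefore $T$.

This network lies in $\mathcal K$. Its weights have operator norm at most $1$. Below level $k$, every weight leaving $v$ ends in $U_v^{\mathsf T}$, so the suffix operator $\widetilde A_v$ satisfies $\|\widetilde A_v\|_{\rm op}=\|\widetilde A_vU_v\|_{\rm op}\le\|T\|\le1$. The remaining prefix operators are bounded symmetrically.

The networks $\Theta_k(T^k)$ and $\Theta_k(T^{k+1})$ differ only in layer $k$. Since $U_u,V_v$ are partial isometries, their distance is exactly $\|T^k-T^{k+1}\|$.

*Joining the steps.* We claim that

$$\theta\approx\Theta_1(T^1),\qquad \Theta_k(T^{k+1})\approx\Theta_{k+1}(T^{k+1})\quad(k<L),\qquad\Theta_L(T^{L+1})\approx\theta'.$$

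Path vectors agree in each pair, so only ReLU orientations need checking. For the first and last pairs, $V_v$ and $U_v$ are the normalizations of $A_v$ and $B'_v$. The middle networks share prefix operators below level $k$ and suffix operators above it. At a ReLU unit of level $k$, their prefix operators are

$$V_v^{\mathsf T}M_vP_v=\|A_v\|\langle B_v,U_v\rangle\,U_v\qquad\text{and}\qquad U_v.$$

The coefficient is nonnegative by hypothesis, and positive whenever the path vector through $v$ is nonzero.

Apply Lemma A.1 to these $L+1$ pairs and stability to the $L$ edits. Cauchy–Schwarz and (6) finish the proof. ∎

### A.3 Conflicting orientations

*Proof of Theorem 4.1(b).* Let $x=\bigotimes_iz_i$ and $x'=\bigotimes_iz'_i$. Form $\widetilde x,\widetilde x'$ by putting hats on all factors, or on all but the last. We claim that

$$\langle\widetilde x,\widetilde x'\rangle\le\tfrac12\big(\|x\|\|x'\|+\langle x,x'\rangle\big).\tag{7}$$

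We may assume that all factors are unit vectors. A hat changes the inner product $\alpha_i=\langle z_i,z'_i\rangle$ to $(1+\alpha_i)/2\ge\max(\alpha_i,0)$, so it suffices to treat the case of all hats. Take independent random signs with means $\alpha_i$. The probability that all are positive is at most the probability that their product is positive. This says $\prod_i\frac{1+\alpha_i}2\le\frac12(1+\prod_i\alpha_i)$, which is (7).

Construct a set $J$ of ReLU units in order of level. At a unit $v$, let $\bar B_v,\bar B'_v$ be the restrictions of $B_v,B'_v$ to prefixes that avoid earlier members of $J$. Put $v$ in $J$ if $\langle\bar B_v,\bar B'_v\rangle<0$. Obtain $\theta_J,\theta'_J$ by zeroing all edges into $J$, and let $\Phi_J,\Phi'_J$ be their path vectors.

This only zeroes columns of prefix operators and rows of suffix operators, so both networks lie in $\mathcal K$. Each of the pairs $(\theta,\theta_J)$, $(\theta_J,\theta'_J)$, $(\theta'_J,\theta')$ satisfies the hypothesis of Lemma A.2.

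On a route that avoids $J$, inequality (7) gives $\|\Delta\Phi_r\|^2\le2\|\Delta\Psi_r\|^2$.

Next group the routes whose first member of $J$ is $v$. On this group, $\Psi$ is the tensor product of a hatted prefix vector of norm $\|\bar B_v\|$ and a suffix vector of norm $\|A_v\|$. By (7) and Cauchy–Schwarz, the two hatted prefix vectors have inner product between $0$ and $\frac12\|\bar B_v\|\|\bar B'_v\|$. Let $a,a'$ be the norms of $\Phi,\Phi'$ on the group. Its contribution to $\|\Delta\Psi\|^2$ is at least $a^2+a'^2-aa'\ge\frac12(a^2+a'^2)$.

Summing over all routes gives

$$\|\Phi-\Phi_J\|^2+\|\Phi_J-\Phi'_J\|^2+\|\Phi'_J-\Phi'\|^2\le2\|\Delta\Psi\|^2.$$

The three distances therefore sum to at most $\sqrt6\|\Delta\Psi\|$, and three applications of Lemma A.2 give (2). Without ReLU units, one application suffices. If $\eta(f)=0$, then $f$ defines a Lipschitz map on $\Psi(\mathcal K)$, which extends with the same constant by Kirszbraun's theorem. ∎

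### A.4 The lower bound

*Proof of Theorem 4.1(c).* Take a chain of scalar vertices with two parallel edges $x_k,y_k$ in layer $k$. Put $p_0=\prod_ix_i$ and $p_k=y_k\prod_{i\ne k}x_i$. For $\sigma\in\{\pm1\}^L$, define the invariant

$$f_\sigma=\min\Big\{\sum_k(\sigma_kp_k)^+,\ |p_0|\Big\}.$$

As a function of layer $j$, it has the form

$$\min\{\alpha_+x_j^++\alpha_-x_j^-+(\sigma_jay_j)^+,\ |a||x_j|\},$$

where $\alpha_\pm\ge0$ and $a=\prod_{i\ne j}x_i$ has $|a|\le1$. Replacing $\alpha_\pm$ by $\min(\alpha_\pm,|a|)$ does not change the minimum. So $f_\sigma$ is $\sqrt2$-stable.

Let $\theta_\sigma$ have $x_k=x:=(1+L^{-2})^{-1/2}$ and $y_k=\sigma_kx/L$. Each layer has norm one, so $\theta_\sigma\in\mathcal K$. Moreover,

$$f_\sigma(\theta_\sigma)-f_\sigma(\theta_{-\sigma})=x^L\ge e^{-1/2}.$$

Flipping one sign moves a $1$-stable $R$ by at most $2/L$. For a Hilbert-valued map on the cube, the mean squared antipodal distance is at most the sum, over coordinates, of the mean squared edge distances (Enflo, 1969). Some $\sigma$ thus has $\|R(\theta_\sigma)-R(\theta_{-\sigma})\|\le2/\sqrt L$. Universality with constant $C$ forces $e^{-1/2}\le2\sqrt2\,C/\sqrt L$, so $C\ge\sqrt L/5$. ∎

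### A.5 Compression

*Proof of Theorem 4.2.* For each pair $(u,v)$ counted in $\widehat N$, add a scalar edge of weight $\|z_{uv}\|$ into $v$. It starts at $u$ if $u$ is a ReLU unit, and at a new scalar input otherwise. Divide all weights entering ReLU units by $\sqrt2$. The enlarged network has $\widehat N$ parameters and path vector $\Psi(\theta)$. Its new weights are computed by propagating Gram matrices through the linear vertices. Split all inputs into scalar coordinates.

Let $\mathcal T$ be the cone of path vectors of networks on this graph with all hidden dimensions doubled. These networks have at most $4\widehat N$ parameters. By taking direct sums, $\mathcal T$ contains every $\Psi(\theta)-\Psi(\theta')$.

*The sketch.* Put $n=L^2m$. For each edge draw an independent $n\times n$ matrix $G_e$ with independent $\mathcal N(0,1/n)$ entries. Start from a fixed unit vector $\Xi_u\in\mathbb R^n$ at each input, and compute

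$$\Xi_v=\sum_{e:u\to v}G_e\,\Xi_u\,W_e^{\mathsf T}.$$

Concatenate the outputs and apply an independent Gaussian matrix with $m$ rows and variance $1/m$. The result is a linear function $S_0$ of the path vector, computed in polynomial time.

Fix a network, and consider $\sum_{e:u\to v}\|\Xi_uW_e^{\mathsf T}A_v^{\mathsf T}\|^2$ over edges crossing $k$. At $k=1$ it is the squared path norm. To pass level $k$, the stacked blocks entering each vertex of that level are multiplied by a fresh Gaussian matrix. Conditionally, their new squared norm is a nonnegative combination of $\chi^2_n/n$ variables whose weights sum to the old squared norm.

By convexity, the Chernoff bound for one such variable applies: the relative error exceeds $a\in(0,1)$ with probability at most $2e^{-na^2/8}$. Take $a=1/(100L)$ at each level and $a=1/100$ for the last matrix. Then $S_0$ preserves the norm of a fixed element of $\mathcal T$ within relative error $\varepsilon=1/20$, except with probability $2(L+1)e^{-m/80000}$.

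*Uniformity.* Define a norm on parameters as the maximum of the Frobenius norm of layer $L$ and the operator norms of the block rows $[W_e]_{t(e)=v}$ at hidden vertices. Its unit ball has path vectors of norm at most $1$. Every unit vector of $\mathcal T$ arises from this ball, by the construction $\Theta_L(T^{L+1})$ of Lemma A.2. Take an $\varepsilon/L$-net of the ball with at most $(60L)^{4\widehat N}$ points. For suitable $m=O(\widehat N\log2L)$, the estimate above holds on the whole net with probability $0.99$.

Pass from a point of the ball to its net point one layer at a time. Each step changes the path vector by an element of $\mathcal T$ of norm at most $\varepsilon/L$. To see this, put the weight difference in that layer and zero the edges that skip its level.

Let $\rho$ be the supremum of $\|S_0z\|$ over unit $z\in\mathcal T$. We obtain $\rho\le1+\varepsilon+\varepsilon\rho$, so $\rho<1.2$. We also obtain $\|S_0z\|\ge1-2\varepsilon-\varepsilon\rho>0.8$. Take $S=S_0/1.2$. ∎

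### A.6 The weighted graph

*Proof of Proposition 4.3.* The values $\|B_v\|^2$ and $\|A_v\|^2$ come from linear passes with squared weights, and $F$ is invariant. The magnitude $|F_e|$ is the norm of the part of $\Phi$ through $e$, and these parts are disjoint within a layer. Under a one-layer edit, every other layer keeps its signs, so its part of $F$ moves by at most $\|\Delta\Phi\|$. The edited layer's part moves by exactly $\|\Delta\Phi\|$, by (4). Thus $F$ is $\sqrt L$-stable.

Let $F_{\to v}$ list $F_e$ over the edges into $v$. Define $\nu(\theta)$ by giving each hidden unit the incoming weights $F_{\to v}/\|F_{\to v}\|$, with $0/0=0$, and layer $L$ the weights $F_e$. This deletes the units with $M_v=0$ and rescales the others to $\|B_v\|=1$. It preserves $\Psi$, and its suffix operator at a hidden unit has norm $\|F_{\to v}\|$.

Replace the layers of $\nu(\theta)$ by those of $\nu(\theta')$ in increasing order. Use (4) and the inequality $\|x\|\,\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|$. Step $k$ moves $\Psi$ by at most twice the norm of $\Delta F$ on layer $k$. Hence $\|\Delta\Psi\|\le2\sqrt L\|\Delta F\|$, and Theorem 4.1 gives the constant $2\sqrt6L\le5L$. ∎

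## B Proofs for Section 5

### B.1 Logarithmic coordinates

Let $q=\dim\Lambda$, and let $b_i\in\Lambda^*$ be the $i$th coordinate functional. We also regard elements of $\Lambda$ as functionals on $\Lambda^*$, so $\xi(b_i)=\xi_i$. The orbit of a positive $w$ is determined by

$$u=\sum_i(-\log w_i)\,b_i.$$

The open positive cube maps onto the interior $\Omega$ of the cone generated by the $b_i$. The dual cone is generated by $\mathcal C$. Hence the supremum of $-\log w_i$ over this part of an orbit is

$$t_i(u):=\max\{t:u-tb_i\in\overline\Omega\}=\min_{c:\,c_i>0}\frac{c(u)}{c_i}=-\log m_i(w).$$

A real $1$-Lipschitz invariant induces a locally Lipschitz function $f$ on $\Omega$. Applying the chain rule at representatives approaching this supremum gives, almost everywhere,

$$|\partial_{b_i}f(u)|\le e^{-t_i(u)}.\tag{8}$$

The right side is continuous, so bounds derived from (8) may be integrated along every segment.

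### B.2 Sufficiency

*Proof of (c)⇒(b)⇒(a).* The signed monomials are Lipschitz because their positive exponents are at least $1$. So (b) implies (a).

Assume (c), and let $f$ be a real $1$-Lipschitz invariant. At a point where (8) holds, choose a basis $c^1,\dots,c^q$ from $\mathcal C$ greedily, in decreasing order of $p_c$. Write $df=\sum_k\alpha_kc^k$.

The $k$th coefficient functional vanishes on the span of $\{c:p_c>p_{c^k}\}$. By (3), it is a linear combination of the coordinates $i$ with $m_i\le p_{c^k}$. Only finitely many bases and coordinate sets occur. Thus (8) gives $|\alpha_k|\le Cp_{c^k}$ with $C=C(\Lambda)$. Since $p_c=e^{-c(u)}$, every direction $\delta$ satisfies

$$|\partial_\delta f|\le C\sum_c|\partial_\delta p_c|.$$

Each $p_c$ is monotone on segments of $\Omega$. Integration gives $|f(w)-f(w')|\le C\sum_c|p_c(w)-p_c(w')|$. By continuity and reflection, this holds within every closed orthant.

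For general $w,w'$, zero the coordinates with $w_iw'_i<0$ in both. This joins $w$ to $w'$ in three steps, each inside a closed orthant. A monomial involving a zeroed coordinate $i$ contributes $p_c(w)+p_c(w')$, which is the size of the change in $\operatorname{sgn}(w_i)p_c$. Any other monomial contributes $|p_c(w)-p_c(w')|$. This proves (b). ∎

### B.3 Necessity

Let $\mathcal F$ be the finite set of functionals $c/c_i$. Call $u\in\Omega$ *generic* if distinct members of $\mathcal F$ take distinct values there. Generic points form open conical chambers, and in each chamber these values have a fixed order. Define the continuous, piecewise linear functions

$$T_k(u):=\max\{s:\dim\operatorname{span}\{b_i:t_i(u)\ge s\}\ge k\},\qquad1\le k\le q.$$

At a generic $u$, choose a basis $\beta_1,\dots,\beta_q$ from the $b_i$ greedily, in decreasing order of $t_i$. Throughout the chamber, $T_k=t_{\beta_k}$ equals a functional $\phi_k\in\mathcal F$ with $\phi_k(\beta_k)=1$.

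**Lemma B.1 (No shortcuts).** *If (a) holds, then $\phi_k(\beta_1)=0$ for every $k\ge2$.*

*Proof.* Let $R$ be universal. Apply the uniform boundedness principle on the Banach space of real Lipschitz invariants vanishing at zero. It gives one constant $C_0$ with

$$|f(w)-f(w')|\le C_0\operatorname{Lip}(f)\,\|R(w)-R(w')\|\quad\text{for all such }f.\tag{9}$$

Suppose $\phi_k(\beta_1)>0$ for some $k\ge2$. Fix an integer $n$. For large $r$, put

$$\rho=e^{-r\phi_1(u)},\qquad\rho'=e^{-r\phi_k(u)}\ge\rho,\qquad\delta=\beta_k-\phi_1(\beta_k)\beta_1,$$

and $u_a=ru+a(\rho/\rho')\delta$ for $0\le a\le n$. On the segment $[u_0,u_n]$ we have $\phi_1=r\phi_1(u)$. We also have $\phi_k=r\phi_k(u)+o(1)$ as $r\to\infty$, because either $\phi_k=\phi_1$ or $\rho/\rho'\to0$. Any neighborhood of fixed radius around this segment lies in the chamber once $r$ is large.

*The points are close together.* By (8), moving from $u_a$ to $u_a+s\beta_1$ changes a $1$-Lipschitz invariant by at most $\int_0^s\rho e^{-x}dx\le\rho$. Traversing the translated segment $[u_0,u_n]+s\beta_1$ changes it by at most

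$$n\rho\big(e^{-s\phi_k(\beta_1)+o(1)}+\phi_1(\beta_k)e^{-s}\big).$$

Choose $s$ large in terms of $n$, and then $r$ large, so that this is at most $\rho$. The points $R(u_a)$ then have diameter at most $3\rho\operatorname{Lip}(R)$.

*The points are separated.* Let $\xi^1,\dots,\xi^q$ be the dual basis to $\beta_1,\dots,\beta_q$, and set

$$f_a(x)=\Big(\rho-\rho\sum_{j\ne k}|\xi^j(x-u_a)|-\rho'|\xi^k(x-u_a)|\Big)^+.$$

For integers $a'\ne a$, we have $f_a(u_a)=\rho$ and $f_a(u_{a'})=0$. The support of $f_a$ lies within a bounded distance of $u_a$. There, $t_i\le\phi_1$ for all $i$. By the greedy choice, $t_i\le\phi_k$ whenever $\xi^k(b_i)\ne0$. Consequently

$$|\partial_{b_i}f_a|\le C_1e^{-t_i}\le C_1|w_i|,$$

with $C_1$ independent of $n$ and of sufficiently large $r$.

View $f_a$ as a function of $|w|$. It vanishes near the coordinate hyperplanes, because $\Lambda$ contains a strictly positive vector. It is therefore an invariant on the whole cube, with Lipschitz constant at most $C_1\sqrt N$. By (9), the points $R(u_0),\dots,R(u_n)$ are $\rho/(C_0C_1\sqrt N)$-separated.

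The ratio of diameter to separation is bounded independently of $n$. For large $n$ this is impossible in finite dimension. ∎

**Lemma B.2.** *If (a) holds, then at every generic point $\phi_1,\dots,\phi_q$ are linearly independent members of $\mathcal C$.*

*Proof.* We induct on $q$. For $q=1$, we have $\mathcal C=\{c\}$ and $T_1=\max_ic/c_i=c$. Let $q\ge2$ and fix a generic $u$. Lemma B.1 gives $\phi_2\ne\phi_1$, so $T_1(u)>T_2(u)$.

*Moving along $\beta_1$.* On the line $u+s\beta_1$, we have $t_{\beta_1}=T_1(u)+s$, and the line stays in $\Omega$ while this is positive. As long as $t_{\beta_1}>T_2$, the vector $\beta_1$ remains a valid first greedy choice. Indeed, vectors not parallel to it have $t_i\le T_2$, and parallel ones have a constant ratio $t_i/t_{\beta_1}\le1$.

All but finitely many points of the line are generic. By Lemma B.1 and continuity, $T_2,\dots,T_q$ are constant while $t_{\beta_1}>T_2$. It follows that

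$$T_k(u+s\beta_1)=T_k(u)\qquad\text{for all }k\ge2\text{ and }s\ge T_2(u)-T_1(u).\tag{10}$$

*Deleting $\beta_1$.* Set to zero every weight whose $b_i$ is parallel to $\beta_1$. The remaining action has $\Lambda'=\{\xi\in\Lambda:\xi(\beta_1)=0\}$ and $\mathcal C'=\mathcal C\cap\Lambda'$. It inherits (a), because an invariant on a coordinate subspace extends by projection.

For a remaining coordinate, $t_i(u+s\beta_1)\le T_2(u)$ as $s\to\infty$. So some member of $\mathcal C'$ contains that coordinate, and $\Lambda'$ has a strictly positive vector. For large $s$, the value $t_i(u+s\beta_1)$ equals $t'_i(u|_{\Lambda'})$. The vectors $b'_i$ are the images of the $b_i$ modulo $\beta_1$. Thus (10) gives

$$T_k(u)=T'_{k-1}(u|_{\Lambda'})\qquad(k\ge2)$$

throughout the chamber. The restricted point is generic. By induction, $\phi_2,\dots,\phi_q$ are independent members of $\mathcal C'$. Since $\phi_1(\beta_1)=1$, all $q$ functionals are independent. These conclusions hold at every generic point.

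*Normalizing $\phi_1$.* It remains to show that $\phi_1$ belongs to $\mathcal C$, and is not just a multiple of a member. Let

$$u^*=u-(\phi_1(u)-\phi_2(u))\beta_1\in\Omega.$$

This is a linear projection onto the hyperplane $\phi_1=\phi_2$. After perturbing $u$ within its chamber, $u^*$ lies on no other hyperplane where two members of $\mathcal F$ agree. By (10), $T_1(u^*)=T_2(u^*)=\phi_1(u^*)$.

Any member of $\mathcal F$ with this value at $u^*$ lies on the affine line through $\phi_1$ and $\phi_2$. A plane contains at most two extreme rays of a pointed cone, so that member is $\phi_1$ or $\phi_2$. Take a generic point near $u^*$ at which $\phi_1<\phi_2$. Its first two functionals are distinct, so by continuity they are $\phi_2,\phi_1$, in that order. The preceding step, applied at this point, gives $\phi_1\in\mathcal C$. ∎

*Proof of (a)⇒(c).* The left side of (3) is always contained in the right, since $m_i\ge p_c^{1/c_i}\ge p_c$ when $c_i>0$. Put $s=-\log\tau$. The right side has dimension $\#\{k:T_k(u)\le s\}$. Choose a chamber whose closure contains $u$. Its functionals satisfy $\phi_k(u)=T_k(u)$ by continuity. By Lemma B.2, the left side contains that many independent vectors. ∎

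### B.4 Activations and recurrence

*Proof of Corollary 5.2.* Property (a) passes to coordinate subspaces. To disprove it, we may therefore set weights to zero.

*The case $\kappa\ne1$.* Keep one input–output path. In its minimal monomial, consecutive exponents have ratio $\kappa$. The largest exponent $E>1$ is on the first edge if $\kappa>1$, and on the last if $\kappa<1$. Also keep a twin of that edge, attached to a second input or output.

Give all kept weights the same value in $(0,1)$. Both minimal monomials then have one value $p<1$, and both twins have $m_i=p^{1/E}>p$. At $\tau=p^{1/E}$, the left side of (3) is zero. The right side contains the difference of the twins' coordinate vectors.

*The case $\kappa=1$.* The minimal monomials are the path products, and $m_e$ is the largest product through $e$. We adapt the spanning argument of Anonymous (2026, Corollary 4.2). Let $I=\{e:m_e\ge\tau\}$. Fix a prefix and a suffix of largest product at each hidden vertex meeting $I$. Extending such a vertex, or an edge of $I$, by these choices gives a path of product at least $\tau$, which lies in $I$.

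Suppose $y\in\mathbb R^I$ is orthogonal to these paths. Let $\alpha_v$ be its sum along the chosen prefix of $v$, with $\alpha=0$ at inputs and outputs. Its sum along the chosen suffix is $-\alpha_v$, and hence $y_e=\alpha_{t(e)}-\alpha_{s(e)}$. So $y$ is orthogonal to every element of $\Lambda$ supported on $I$, which proves (3).

*Recurrence.* Keep two units, with input weights $x_1,x_2$, output weights $y_1,y_2$, and recurrent weights $z_{12},z_{21}$. Then $\dim\Lambda=4$, and the minimal monomials are

$$x_1y_1,\quad x_2y_2,\quad z_{12}z_{21},\quad x_1z_{12}y_2,\quad x_2z_{21}y_1.$$

Set all six weights to $\varepsilon\in(0,1)$ and take $\tau=\varepsilon^2$. Every $m_i$ equals $\tau$, so the right side of (3) has dimension four. The left side has dimension three. ∎
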